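\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wh}{\widehat}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Priori Error Bounds for Copula Active Subspaces:\\
Elementary Proofs by Explicit Changes of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and van Leeuwen bound the KL error of the Copula Active Subspaces (\textsc{Cas}) density estimator by a marginal term, a subspace term and a reduced-density term. We prove their a priori bounds under the same hypotheses, without quoting any functional inequality. The subspace bound follows from a conditional rank transform and an integration by parts along lines. Its statistical rate follows from the Lipschitz continuity of one rational function. For the reduced density, the first-order optimality condition bounds the error of the constrained fit directly. This removes one term from the original bound and lowers the two remaining constants from $64$ and $16$ to $32$ and $2$. An explicit radial dilation gives the log-Sobolev inequality of the fitted density, in place of a Lyapunov criterion, a Poincar\'e inequality and Rothaus's lemma.
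\end{abstract}

% =====================================================================
\section{Introduction}
\label{sec:intro}

A likelihood built from an estimated noise density inherits the error of that estimate. The \textsc{Cas} method \cite{CASI} estimates a noise density $\pi_n$ on $\RR^d$ by Gaussianizing its marginals, selecting an $r$-dimensional subspace (Stage~1), and fitting a density on that subspace (Stage~2). The main result of Chen and van Leeuwen \cite{CASII} is an a priori bound on the resulting error
\begin{equation}
  \DKL(\pi_n\,\|\,\wh\pi_n).
  \label{eq:target}
\end{equation}
It consists of one theorem for each stage \cite[Thms.~3.2 and~3.3]{CASII}. An exact decomposition of \eqref{eq:target} combines them into an overall bound \cite[Prop.~3.5]{CASII}. We give simpler proofs of both theorems, and we also prove the decomposition and the overall bound. Our statements carry the same numbers as theirs. No result of \cite{CASI,CASII} is used.

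The Stage-1 proof in \cite{CASII} starts from the bound of certified dimension reduction \cite{Zahm}. That bound comes from a subspace log-Sobolev inequality, which rests in turn on Gross's inequality \cite{Gross}. We replace this chain by one computation. Each discarded coordinate is rank-Gaussianized conditionally on the coordinates before it, and an integration by parts then expresses the projection error as the trace bound minus nonnegative terms. The map is that of Rosenblatt and Knothe \cite{Rosenblatt,Knothe}, and the computation is modelled on Cordero-Erausquin's transport proof of Gross's inequality \cite{Cordero}. The map is explicit and leaves the retained coordinates alone, so the subspace bound appears directly, with no optimal transport, semigroup or approximation argument. For the statistical rate, one Lipschitz estimate treats sampling and regularization together.

For Stage~2, the proof in \cite{CASII} solves the unconstrained problem, derives an equation for its error and projects onto the constraint set. It leaves a penalty-weighted variance term, which is then estimated by hypercontractivity. We apply the optimality condition to the constrained fit itself, and our bound has no such term.

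The conversion of Fisher error to KL error requires a log-Sobolev inequality for the fitted density, whose potential is a polynomial that need not be convex. In \cite{CASII} this is obtained from a Lyapunov criterion for a defective inequality \cite{CGWW}, a Poincar\'e inequality \cite{BBCG} and Rothaus's lemma \cite{Rothaus}. We write down a radial dilation that makes the fitted density Gaussian up to a factor bounded above and below. The inequality then follows from the case $r=0$ of the Stage-1 computation.

Section~\ref{sec:estimator} fixes the notation, and Section~\ref{sec:apriori} states the bounds. Section~\ref{sec:sharp} describes the gap in the trace bound. All proofs are in the appendices.

% =====================================================================
\section{The estimator and the decomposition of its error}
\label{sec:estimator}

Let the noise $n\sim\pi_n$ have marginal densities $\pi_i$ and distribution functions $F_i$. Write $\gamma_k$ for the standard Gaussian density on $\RR^k$ and $\Phi$ for the distribution function of $\gamma_1$. The rank transform is $\cZ(x)_i:=\Phi^{-1}(F_i(x_i))$, and $Z:=\cZ(n)$ has density $\pi_Z$. Put
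\[
  c^Z:=\pi_Z/\gamma_d,\qquad \cS:=\nabla\log c^Z,\qquad C:=\EE_{\pi_Z}[\cS\cS^\top].
\]
By change of variables, $\pi_n(x)=c^Z(\cZ(x))\prod_i\pi_i(x_i)$. Each coordinate of $Z$ is standard Gaussian, so every function of polynomial growth is $\pi_Z$-integrable.

Given an orthogonal matrix $[V\ V_\perp]$ with $V\in\RR^{d\times r}$, set $U:=V^\top Z$ and $W:=V_\perp^\top Z$. Let $c^U:=\pi_U/\gamma_r$ and $\cL_r:=\log c^U$. The reduced model and its error are
\[
  \pi_n(x;V):=c^U(V^\top\cZ(x))\prod_i\pi_i(x_i),\qquad
  \cE_{\rm proj}(V):=\DKL\bigl(\pi_n\,\|\,\pi_n(\,\cdot\,;V)\bigr).
\]

Both stages use score matching \cite{Hyvarinen} with the orthonormal Hermite polynomials $H_\alpha$. For a finite set $\Lambda$ of nonzero multi-indices and transformed sample points $z^{(1)},\dots,z^{(N)}$, define
\begin{equation}
\begin{gathered}
  \wh G_{\alpha\beta}:=\frac1N\sum_{\ell=1}^N(\nabla H_\alpha\nabla H_\beta^\top)(z^{(\ell)}),\qquad
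  \wh A_{\alpha\beta}:=\tr\wh G_{\alpha\beta},\\
  \wh b_\alpha:=\frac1N\sum_{\ell=1}^N(z\cdot\nabla H_\alpha-\Delta H_\alpha)(z^{(\ell)}).
\end{gathered}
\label{eq:moments}
\end{equation}
Stage~1 uses a ridge penalty $\tau_ND$ and computes
\begin{equation}
  \wh\theta^d:=(\wh A+\tau_ND)^{-1}\wh b,\qquad
  \wh C:=\sum_{\alpha,\beta\in\Lambda}\wh\theta^d_\alpha\wh\theta^d_\beta\,\wh G_{\alpha\beta}.
  \label{eq:stage1}
\end{equation}
Thus $\wh C$ is the sample second moment of the fitted score $\sum_\alpha\wh\theta^d_\alpha\nabla H_\alpha$. The columns of $\wh V$ are $r$ leading orthonormal eigenvectors of $\wh C$, and $\wh P:=\wh V\wh V^\top$. Eigenvalues $\lambda_i$ are listed in decreasing order.

Stage~2 forms $\wh A_r$ and $\wh b_r$ by \eqref{eq:moments} from projected sample points. It uses a finite set $\Lambda_r$ of nonzero multi-indices in $r$ variables, with degrees $|\alpha|\le K_2$. For constants $C_{\rm samp},C_{\rm curv}>0$, let $R(A)$ be the diagonal matrix with entries
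\begin{equation}
  R(A)_{\alpha\alpha}:=\frac{C_{\rm samp}}N\sum_{|\beta|=|\alpha|}A_{\beta\beta}+C_{\rm curv}\|A\|_{\rm op}|\alpha|^2,
  \label{eq:penalty}
\end{equation}
and put $\wh M:=\wh A_r+R(\wh A_r)$. The vector $\wh\theta$ minimizes $\frac12\theta^\top\wh M\theta-\wh b_r^\top\theta$ over a nonempty closed convex set $\mathcal C_N$, which may depend measurably on the sample. Write $\wh\cL:=\sum_\alpha\wh\theta_\alpha H_\alpha$. The constraints are taken to ensure that $\wh Z_r:=\int e^{\wh\cL}\gamma_r$ is finite, and we set $\wh c^U:=e^{\wh\cL}/\wh Z_r$ and $\wh\pi_U:=\wh c^U\gamma_r$.

Finally, let $\wh\pi_i$ be marginal density estimates, and let $\wh\cZ$ be the empirical rank transform, whose range is bounded. The \textsc{Cas} estimate is
\[
  \wh\pi_n(x):=\wh Z_{\rm comp}^{-1}\,\wh c^U(\wh V^\top\wh\cZ(x))\prod_i\wh\pi_i(x_i).
\]
Its normalizing constant $\wh Z_{\rm comp}$ lies in $(0,\infty)$ because $\wh\cZ$ is bounded.

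\paragraph{Assumptions.} Put $\epsilon_N:=\sqrt d\,(\log N)^{K_2/2}N^{-1/2}$.
\begin{itemize}
\item[(R)] The density $\pi_Z$ is positive and $C^1$, and $\cS$ has polynomial growth.
\item[(M)] Each $\log(\pi_i/\wh\pi_i)$ is $\pi_i$-integrable, and $\EE\sum_i\DKL(\pi_i\,\|\,\wh\pi_i)=O(\epsilon_N)$.
\end{itemize}
Condition (R) is \cite[Assumption~2.1]{CASI} without its pointwise sub-Gaussian bound, which we do not need.

\begin{proposition}[Decomposition of the error]
\label{prop:decomp}
Assume \textup{(R)} and the integrability in \textup{(M)}, and take $V=\wh V$. For every sample,
\begin{equation}
  \DKL(\pi_n\,\|\,\wh\pi_n)
  =\underbrace{\textstyle\sum_i\DKL(\pi_i\,\|\,\wh\pi_i)+R_N+\log\wh Z_{\rm comp}}_{\cE_{\rm marg}}
  +\cE_{\rm proj}(\wh V)
  +\underbrace{\DKL(\pi_U\,\|\,\wh\pi_U)}_{\cE_{\rm dens}},
  \label{eq:decomp}
\end{equation}
where $R_N:=\EE_{\pi_n}[\wh\cL(\wh V^\top\cZ)-\wh\cL(\wh V^\top\wh\cZ)]$. All terms are finite, and $\cE_{\rm proj}(\wh V)=\EE_{\pi_U}\DKL(\pi_{W|U}\,\|\,\gamma_{d-r})$.
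\end{proposition}

Appendix~\ref{app:stage1} obtains this from a telescoping product.

% =====================================================================
\section{A priori bounds}
\label{sec:apriori}

\subsection{The marginal term}

As in \cite{CASII}, the error of the empirical transform is subject to the condition
\[
  \text{(T)}\qquad \EE\|\wh\theta\|^2=O(1),\qquad
  \EE\,\EE_{\pi_n}\bigl[(1+\|\cZ\|+\|\wh\cZ\|)^{2(K_2-1)}\|\wh\cZ-\cZ\|^2\bigr]=O(\epsilon_N^2).
\]
We have $\|\nabla\wh\cL(u)\|\le c\|\wh\theta\|(1+\|u\|)^{K_2-1}$, with $c$ depending only on $\Lambda_r$. The integrand of $R_N$ is therefore at most $c\|\wh\theta\|(1+\|\cZ\|+\|\wh\cZ\|)^{K_2-1}\|\wh\cZ-\cZ\|$ in absolute value. Under (M) and (T), Cauchy--Schwarz gives
\begin{equation}
  \EE\bigl|\cE_{\rm marg}-\log\wh Z_{\rm comp}\bigr|=O(\epsilon_N).
  \label{eq:marg}
\end{equation}

\subsection{The subspace term}

\begin{proposition}[Trace bound]
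\label{prop:trace}
Under \textup{(R)}, for every $V$ with orthonormal columns,
\begin{equation}
  2\,\cE_{\rm proj}(V)\le\|(I-VV^\top)\cS\|_{L^2(\pi_Z)}^2=\tr\bigl((I-VV^\top)C\bigr).
  \label{eq:trace}
\end{equation}
\end{proposition}

This inequality is due to Zahm, Cui, Law, Spantini and Marzouk \cite{Zahm}. Our proof, in Appendix~\ref{app:stage1}, is a triangular form of the argument of \cite{Cordero}. Triangular maps were used for entropy identities and a generalized log-Sobolev inequality by Bogachev, Kolesnikov and Medvedev \cite{BKM}. One-dimensional conditional laws were used to bound the log-Sobolev deficit by Bobkov, Gozlan, Roberto and Samson \cite{BGRS}.

Let $\cS_\Lambda$ be the orthogonal projection of $\cS$ onto $\operatorname{span}\{\nabla H_\alpha:\alpha\in\Lambda\}$ in $L^2(\pi_Z;\RR^d)$. Put $C_\Lambda:=\EE_{\pi_Z}[\cS_\Lambda\cS_\Lambda^\top]$, and let $P_\Lambda$ project onto $r$ leading eigenvectors of $C_\Lambda$. Condition (A1) of \cite{CASII} is part of our setting. Their other two conditions are the following.
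\begin{itemize}
\item[(A2)] The averages \eqref{eq:moments} are within $O_p(N^{-1/2})$ of the corresponding integrals against $\pi_Z$.
\item[(A3)] The matrix $D$ is fixed, diagonal and positive definite, and $0\le\tau_N\le\bar\tau<\infty$.
\end{itemize}

\begin{theorem}[Stage-1 error]
\label{thm:stage1}
Under \textup{(R)},
\begin{equation}
  \sqrt{2\,\cE_{\rm proj}(\wh V)}\le\|\cS-\cS_\Lambda\|_{L^2(\pi_Z)}
  +\sqrt{\textstyle\sum_{i>r}\lambda_i(C_\Lambda)}
  +\sqrt{\tr\bigl((P_\Lambda-\wh P)C_\Lambda\bigr)}.
  \label{eq:three}
\end{equation}
If \textup{(A2)} and \textup{(A3)} also hold, then
\begin{equation}
  \tr\bigl((P_\Lambda-\wh P)C_\Lambda\bigr)\le2r\,\|\wh C-C_\Lambda\|_{\rm op}=O_p(N^{-1/2})+O(\tau_N).
  \label{eq:rate}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stage1}. The passage from $\cS$ to an approximate score by the triangle inequality follows \cite{BBM,CASII}. For the rate, we observe that $\wh C$ and $C_\Lambda$ are two values of the same rational function.

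\subsection{The reduced-density term}

A probability measure $\mu$ with a smooth positive density satisfies a log-Sobolev inequality with constant $C_{\rm LSI}>0$ if
\begin{equation}
  \Ent_\mu(g^2):=\int g^2\log\frac{g^2}{\int g^2\,d\mu}\,d\mu\le\frac2{C_{\rm LSI}}\int\|\nabla g\|^2\,d\mu
  \label{eq:lsi}
\end{equation}
for all $g\in C_c^\infty$. Cutoff, mollification and Fatou's lemma extend \eqref{eq:lsi} to every $g\in L^2(\mu)$ with weak gradient in $L^2(\mu)$.

Fix a basis $V$. The following hypotheses are those of \cite[Thms.~3.3 and~D.3]{CASII}. We have added the labels (H0) and (H4).
\begin{itemize}
\item[(H0)] $\EE_{\pi_U}[u\cdot\nabla H_\alpha-\Delta H_\alpha]=\EE_{\pi_U}[\nabla H_\alpha\cdot\nabla\cL_r]$ for $\alpha\in\Lambda_r$.
\item[(H1)] $\pi_U\le C_\star\gamma_r$ almost everywhere.
\item[(H2)] $\cL_r=\sum_\alpha\vartheta_\alpha H_\alpha$ in $L^2(\gamma_r)$, and $\|\cL_r\|_{H^s_\gamma}^2:=\sum_\alpha|\alpha|^{2s}\vartheta_\alpha^2<\infty$ for some $s>1/2$.
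\item[(H3)] Almost surely, $\wh\pi_U$ satisfies \eqref{eq:lsi} with a deterministic constant $c_{\rm LSI}>0$.
\item[(H4)] The Stage-2 points are independent draws from $\pi_U$, and $\sup_{N\ge N_0}\EE\|\wh\theta\|^4<\infty$.
\end{itemize}
Let $A^\star$ and $b^\star$ be the versions of $\wh A_r$ and $\wh b_r$ in which averages are replaced by integrals against $\pi_U$. A nonzero combination of the $\nabla H_\alpha$ is a nonzero polynomial field, so $a:=\lambda_{\min}(A^\star)>0$. Put $\theta^\star:=(A^\star)^{-1}b^\star$ and $\cL^\star:=\sum_\alpha\theta^\star_\alpha H_\alpha$. With $\|x\|_M^2:=x^\top Mx$, define
\begin{align*}
  \cJ_{\rm trunc}&:=\|\nabla(\cL_r-\cL^\star)\|_{L^2(\pi_U)}^2,&
  \cJ_{\rm est}&:=\|\nabla(\wh\cL-\cL^\star)\|_{L^2(\pi_U)}^2=\|\wh\theta-\theta^\star\|_{A^\star}^2,\\
  \cG&:=\{\tfrac12A^\star\preceq\wh A_r\preceq2A^\star\},&
  d_N&:=\inf_{\beta\in\mathcal C_N}\|\beta-\theta^\star\|_{\wh M}.
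\end{align*}

\begin{theorem}[Stage-2 error]
\label{thm:stage2}
Assume \textup{(H0)--(H2)}. Whenever $\wh\pi_U$ satisfies \eqref{eq:lsi},
\begin{equation}
  \cE_{\rm dens}\le\frac{\cJ_{\rm trunc}+\cJ_{\rm est}}{2C_{\rm LSI}},\qquad
  \cJ_{\rm trunc}\le C_\star K^{-(2s-1)}\|\cL_r\|_{H^s_\gamma}^2.
  \label{eq:stage2}
\end{equation}
Here $K$ is the least positive degree of an index $\alpha\notin\Lambda_r$ with $\vartheta_\alpha\ne0$. If there is no such index, then $\cJ_{\rm trunc}=0$. If \textup{(H3)} and \textup{(H4)} also hold, then for $N\ge N_0$,
\begin{equation}
  \EE\,\cE_{\rm dens}\le\mathcal B(V)+O(N^{-1}),\qquad
  \mathcal B(V):=\frac{\cJ_{\rm trunc}+\frac{32}a\|R(A^\star)\theta^\star\|^2+2\,\EE[d_N^2\mathbf 1_\cG]}{2c_{\rm LSI}}.
  \label{eq:stage2-mean}
\end{equation}
The implied constant depends only on $d$, $\Lambda_r$, the bound in \textup{(H4)}, and lower bounds for $a$ and $c_{\rm LSI}$.

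Suppose $(C_{\rm samp},C_{\rm curv})$ is selected by an arbitrary rule from a finite grid, at each point of which the hypotheses hold with the same $c_{\rm LSI}$. Then \eqref{eq:stage2-mean} holds with the last two terms of the numerator summed over the grid.
\end{theorem}

Appendix~\ref{app:stage2} contains the proof. The numerator in \cite[Thm.~3.3]{CASII} is
\[
  \cJ_{\rm trunc}+16\tr\bigl(R(A^\star)^{-1}\Sigma_N\bigr)+\tfrac{64}a\|R(A^\star)\theta^\star\|^2+16\,\EE[d_N^2\mathbf 1_\cG],
\]
where $\Sigma_N$ is the covariance of $\wh b_r-\wh A_r\theta^\star$. It is at least as large as ours, so Theorem~\ref{thm:stage2} implies their statement. For the general use of log-Sobolev inequalities to control the KL error of score matching, see \cite{KHR}.

The constraints of \cite{CASI} force the top-degree part of $\wh\cL$ to be negative, and this is enough for \eqref{eq:lsi}.

\begin{proposition}[Log-Sobolev inequality for the fit]
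\label{prop:lsi}
Suppose $\wh\cL$ has even degree $k\ge4$ and its homogeneous part of degree $k$ is at most $-\varepsilon<0$ on the unit sphere. Then $\wh Z_r<\infty$, and $\wh\pi_U$ satisfies \eqref{eq:lsi} with a positive constant depending only on $\Lambda_r$, $\varepsilon$ and an upper bound for $\|\wh\theta\|$.
\end{proposition}

Appendix~\ref{app:lsi} constructs the dilation that proves this. It then applies two classical transfer principles, both proved there: Lipschitz change of variables (see \cite{CFJ}) and bounded perturbation \cite{HS}. In particular, (H3) and the moment bound in (H4) hold if $\mathcal C_N$ imposes a fixed margin $\varepsilon$ and lies in a fixed ball.

\subsection{The overall bound}

Let $P_C$ project onto $r$ leading eigenvectors of $C$, and put $\Delta_{\rm subopt}:=\frac12\tr((P_C-\wh P)C)$.

\begin{proposition}[Overall a priori bound]
\label{prop:overall}
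Let Stage~2 use exactly transformed observations that are independent of $\wh V$. Assume \textup{(R)}, \textup{(M)} and \textup{(T)}. Assume \textup{(H0)--(H4)} for every $V$, with constants and a positive lower bound for $a$ that do not depend on $V$. Then
\[
  \EE\,\DKL(\pi_n\,\|\,\wh\pi_n)\le\EE\log\wh Z_{\rm comp}+O(\epsilon_N)
  +\tfrac12\sum_{i>r}\lambda_i(C)+\EE\,\Delta_{\rm subopt}
  +\EE\,\mathcal B(\wh V)+O(N^{-1}).
\]
\end{proposition}

The proof closes Appendix~\ref{app:stage2}.

% =====================================================================
\section{Sharpness of the trace bound}
\label{sec:sharp}

The proof of Proposition~\ref{prop:trace} also identifies what the bound discards. Let $v_j$ be the columns of $[V\ V_\perp]$, and put $Y_j:=v_j\cdot Z$. Let $T_j$ be the rank transform of $Y_j$ conditional on $Y_1,\dots,Y_{j-1}$, defined in \eqref{eq:T}. With $\psi(t):=t-1-\log t\ge0$, Lemma~\ref{lem:identity} reads
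\[
  \tfrac12\tr\bigl((I-VV^\top)C\bigr)-\cE_{\rm proj}(V)
  =\sum_{j>r}\EE\Bigl[\psi(\partial_jT_j)+\tfrac12\bigl(T_j-Y_j+v_j\cdot\cS\bigr)^2\Bigr].
\]
The first term measures how far the conditional transform is from a translation. The second measures how far its displacement is from the negative score. For the Gaussian inequality in the full space, remainders of this kind underlie transport estimates of the deficit such as those in \cite{BGRS}.

% =====================================================================
\section{Limitations}

\emph{Scope.} We treat the a priori bounds of \cite{CASII} and not its a posteriori estimates or experiments. As in that paper, (M), (T) and (A2) are assumed, and the overall bound needs an independent, exactly transformed Stage-2 sample. We give no bound on $d_N$ or $\log\wh Z_{\rm comp}$.

\emph{Shared steps.} Several short steps follow \cite{CASII}: the marginal estimate \eqref{eq:marg}, the deduction of \eqref{eq:three} from \eqref{eq:trace}, the inequalities \eqref{eq:stage2}, the treatment of $\cG^c$ and of the grid, and the final assembly. They are included so that the proof is complete.

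\emph{Constants.} The constant in Proposition~\ref{prop:lsi} comes from a perturbation argument and may be very small. It does not give (H3) over an unbounded coefficient set.

% =====================================================================
\section{Conclusion}

Two explicit maps supply the functional inequalities needed in the a priori analysis of \textsc{Cas}. A conditional rank transform gives the subspace bound, and a radial dilation carries its simplest case over to the fitted density. The statistical errors are controlled by a Lipschitz estimate and an optimality condition. The resulting bounds are those of \cite{CASII}, with a smaller Stage-2 term.

\appendix

% =====================================================================
\section{Proofs for Stage 1 and the decomposition}
\label{app:stage1}

In the two lemmas below, $p$ is any positive $C^1$ probability density on $\RR^d$ such that $y$ and $S:=\nabla\log(p/\gamma_d)$ belong to $L^2(p)$. Expectations in the lemmas are over $Y\sim p$.

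\begin{lemma}[Integration by parts]
\label{lem:ibp}
Let $h\in L^2(p)$ be locally absolutely continuous on almost every line parallel to the $j$th axis. If the negative part of $\partial_jh$ is $p$-integrable, then so is $\partial_jh$, and
\[
  \EE[\partial_jh-Y_jh]=-\EE[hS_j].
\]
\end{lemma}

\begin{proof}
Put $q:=\partial_j(hp)=(\partial_jh-y_jh+hS_j)p$. By Cauchy--Schwarz, $hp$, $y_jhp$ and $hS_jp$ are Lebesgue integrable, and hence so is the negative part $q^-$. On almost every line, $hp$ and $q^-$ are therefore integrable. On such a line, $hp$ tends to zero along some sequence tending to $+\infty$ and along some sequence tending to $-\infty$. Integrating $q$ between these points and using monotone convergence gives $\int q^+=\int q^-$ on the line. Now integrate over the other coordinates.
\end{proof}

Let $p_j(\,\cdot\mid y_{<j})$ be the conditional density of $Y_j$ given the preceding coordinates. It is defined and positive for almost every $y_{<j}$. The conditional rank transform and its displacement are
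\begin{equation}
  T_j(y):=\Phi^{-1}\Bigl(\int_{-\infty}^{y_j}p_j(t\mid y_{<j})\,dt\Bigr),\qquad h_j(y):=T_j(y)-y_j.
  \label{eq:T}
\end{equation}

\begin{lemma}[The conditional divergence]
\label{lem:identity}
Let $0\le r\le d$, and write $Y=(U,W)\in\RR^r\times\RR^{d-r}$. Then $\log(p(W|U)/\gamma_{d-r}(W))$ is integrable, and with $\psi(t)=t-1-\log t$,
\begin{equation}
  \EE\log\frac{p(W|U)}{\gamma_{d-r}(W)}
  =\sum_{j>r}\EE\Bigl[\tfrac12S_j^2-\tfrac12(h_j+S_j)^2-\psi(\partial_jT_j)\Bigr]
  \le\tfrac12\sum_{j>r}\EE S_j^2.
  \label{eq:identity}
\end{equation}
\end{lemma}

\begin{proof}
The variable $T_j(Y)$ is standard Gaussian, so $h_j\in L^2(p)$. As a function of $y_j$, the map $T_j$ is increasing and locally absolutely continuous. Thus $\partial_jh_j\ge-1$, and Lemma~\ref{lem:ibp} applies to $h_j$.

Differentiating \eqref{eq:T} gives $p_j=\gamma_1(T_j)\,\partial_jT_j$ almost everywhere. Since $p(w|u)=\prod_{j>r}p_j$,
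\[
  \log\frac{p(w|u)}{\gamma_{d-r}(w)}
  =\sum_{j>r}\Bigl[\log\partial_jT_j+\tfrac12(y_j^2-T_j^2)\Bigr]
  =\sum_{j>r}\Bigl[\partial_jh_j-y_jh_j-\tfrac12h_j^2-\psi(\partial_jT_j)\Bigr].
\]
Because $\psi\ge0$, the right side is bounded above by an integrable function. The negative part of the left side is at most $\gamma_{d-r}(w)/p(w|u)$, which has expectation one. Hence all terms are integrable. Take expectations, replace $\partial_jh_j-y_jh_j$ by $-h_jS_j$, and complete the square.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
Evaluated at the noise $n$,
\begin{equation}
  \frac{\pi_n}{\pi_n(\,\cdot\,;V)}=\frac{c^Z(Z)}{c^U(U)}=\frac{\pi_{W|U}(W|U)}{\gamma_{d-r}(W)}.
  \label{eq:ratio}
\end{equation}
Apply Lemma~\ref{lem:identity} to $Y=[V\ V_\perp]^\top Z$. Rotation invariance of $\gamma_d$ gives $S(Y)=[V\ V_\perp]^\top\cS(Z)$, so $\sum_{j>r}S_j^2=\|(I-VV^\top)\cS\|^2$.
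\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stage1}]
Let $B$ be symmetric with orthonormal eigenvectors $x_i$, and let $P$ be an orthogonal projector of rank $r$. Then $\tr(PB)=\sum_i\lambda_i(B)\|Px_i\|^2$, with weights in $[0,1]$ that sum to $r$. A leading eigenprojector of $B$ therefore maximizes $\tr(PB)$. This is Ky Fan's principle.

By \eqref{eq:trace} and the triangle inequality in $L^2(\pi_Z)$,
\[
  \sqrt{2\,\cE_{\rm proj}(\wh V)}\le\|\cS-\cS_\Lambda\|+\|(I-\wh P)\cS_\Lambda\|.
\]
The square of the last norm is $\sum_{i>r}\lambda_i(C_\Lambda)+\tr((P_\Lambda-\wh P)C_\Lambda)$. Both summands are nonnegative, which proves \eqref{eq:three}. Since $\tr((P_\Lambda-\wh P)\wh C)\le0$, we also have
\[
  \tr\bigl((P_\Lambda-\wh P)C_\Lambda\bigr)\le\tr\bigl((P_\Lambda-\wh P)(C_\Lambda-\wh C)\bigr)\le2r\,\|\wh C-C_\Lambda\|_{\rm op}.
\]

For the rate, collect the averages \eqref{eq:moments} in a vector $\wh m$ and their population versions $(G,A,b)$ in a vector $m$. Formula \eqref{eq:stage1} has the form $\wh C=\Psi(\wh m,\tau_N)$ for a fixed rational function $\Psi$. Lemma~\ref{lem:ibp} with $h=\partial_jH_\alpha$, summed over $j$, gives $b_\alpha=\EE_{\pi_Z}[\nabla H_\alpha\cdot\cS]$. The matrix $A$ is the Gram matrix of linearly independent polynomial fields, so $A\succ0$. Hence $A^{-1}b$ is the coefficient vector of $\cS_\Lambda$, and $C_\Lambda=\Psi(m,0)$.

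As $A+\tau D\succ0$ for $\tau\ge0$, the function $\Psi$ is smooth near the compact segment $\{m\}\times[0,\bar\tau]$. It is therefore Lipschitz on $\mathcal K\times[0,\bar\tau]$ for some closed ball $\mathcal K$ centred at $m$. By (A2), $\wh m\in\mathcal K$ with probability tending to one, and in that case
\[
  \|\wh C-C_\Lambda\|_{\rm op}\le c\,(\|\wh m-m\|+\tau_N)
\]
for a deterministic $c$. This proves \eqref{eq:rate}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decomp}]
Evaluated at the noise $n$,
\[
  \frac{\pi_n}{\wh\pi_n}
  =\Bigl(\wh Z_{\rm comp}\prod_i\frac{\pi_i}{\wh\pi_i}\Bigr)\cdot
  \frac{\wh c^U(U)}{\wh c^U(\wh V^\top\wh\cZ(n))}\cdot
  \frac{c^Z(Z)}{c^U(U)}\cdot\frac{c^U(U)}{\wh c^U(U)}.
\]
Taking expected logarithms gives \eqref{eq:decomp}, provided all four logarithms are integrable. The first is integrable by (M). The second is a polynomial in $Z$ plus a bounded function. The third is integrable by Lemma~\ref{lem:identity} and \eqref{eq:ratio}, which also gives the conditional formula for $\cE_{\rm proj}$. The sum of the third and fourth is $\log c^Z(Z)-\log\wh c^U(U)$, which has polynomial growth by (R). So the fourth is integrable too.
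\end{proof}

% =====================================================================
\section{Proofs for Stage 2 and the overall bound}
\label{app:stage2}

The next lemma uses the usual comparison argument for variational inequalities (see, for example, \cite{Falk}). The point $\theta^\star$ need not be feasible.

\begin{lemma}[Error of a constrained quadratic minimizer]
\label{lem:vi}
Let $M\succ0$, and let $\wh\theta$ minimize $\frac12\theta^\top M\theta-b^\top\theta$ over a convex set $\mathcal C$. For every vector $\theta^\star$ and every $\beta\in\mathcal C$,
\[
  \|\wh\theta-\theta^\star\|_M^2\le\|b-M\theta^\star\|_{M^{-1}}^2+\|\beta-\theta^\star\|_M^2.
\]
\end{lemma}

\begin{proof}
Put $x:=\wh\theta-\beta$. Optimality gives $x^\top M\wh\theta\le x^\top b$, so
\begin{align*}
  \|\wh\theta-\theta^\star\|_M^2-\|\beta-\theta^\star\|_M^2
  &=2x^\top M(\wh\theta-\theta^\star)-\|x\|_M^2\\
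  &\le2x^\top(b-M\theta^\star)-\|x\|_M^2\le\|b-M\theta^\star\|_{M^{-1}}^2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stage2}]
\emph{The bound for a fixed sample.} The fields $\nabla H_\alpha$ are orthogonal in $L^2(\gamma_r)$, with squared norms $|\alpha|$. By (H2) and (H1), $\cL_r$ thus has a weak gradient in $L^2(\gamma_r)\subset L^2(\pi_U)$. By (H0), $\nabla\cL^\star$ is the $L^2(\pi_U)$-projection of this gradient onto $\operatorname{span}\{\nabla H_\alpha:\alpha\in\Lambda_r\}$.

Let $g:=(\pi_U/\wh\pi_U)^{1/2}$. Since $\cL_r$ is bounded above, the chain rule gives $\nabla g=\frac12g\nabla(\cL_r-\wh\cL)$. Inequality \eqref{eq:lsi} for this $g$ and Pythagoras' theorem give the first part of \eqref{eq:stage2}. For the second part, compare the projection with the truncated Hermite series:
\[
  \cJ_{\rm trunc}\le C_\star\sum_{\alpha\notin\Lambda_r}|\alpha|\vartheta_\alpha^2\le C_\star K^{1-2s}\|\cL_r\|_{H^s_\gamma}^2.
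\]
The middle sum is zero when there is no index defining $K$.

\emph{The expectation.} Put $\xi_N:=\wh b_r-\wh A_r\theta^\star$, so that $\wh b_r-\wh M\theta^\star=\xi_N-R(\wh A_r)\theta^\star$. On $\cG$ we have $\wh M\succeq\frac12A^\star\succeq\frac a2I$, and \eqref{eq:penalty} shows that $0\le R(\wh A_r)\le2R(A^\star)$ entrywise. By Lemma~\ref{lem:vi}, on $\cG$,
\[
  \cJ_{\rm est}\le2\|\wh\theta-\theta^\star\|_{\wh M}^2
  \le\frac4a\|\xi_N-R(\wh A_r)\theta^\star\|^2+2d_N^2
  \le\frac8a\|\xi_N\|^2+\frac{32}a\|R(A^\star)\theta^\star\|^2+2d_N^2.
\]
Both $\xi_N$ and $\wh A_r-A^\star$ are averages of $N$ independent copies of centred polynomials in $U$. Expanding the powers gives $\EE\|\xi_N\|^2=O(N^{-1})$ and $\EE\|\wh A_r-A^\star\|_F^4=O(N^{-2})$. Outside $\cG$ we have $\|\wh A_r-A^\star\|_F>a/2$. Cauchy--Schwarz and (H4) then give
\[
  \EE[\cJ_{\rm est}\mathbf 1_{\cG^c}]
  \le\frac{4\|A^\star\|_{\rm op}}{a^2}\,\EE\bigl[\|\wh\theta-\theta^\star\|^2\,\|\wh A_r-A^\star\|_F^2\bigr]=O(N^{-1}).
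\]
Together with \eqref{eq:stage2} and (H3), these estimates prove \eqref{eq:stage2-mean}. The constants have the stated dependence because $\|\theta^\star\|\le\|b^\star\|/a$ and $\|U\|\le\|Z\|$, and each moment of $\|Z\|$ is bounded in terms of $d$. On a grid, the selected value of $\cJ_{\rm est}$ is at most the sum of its values at all grid points, and the same estimates apply to each summand.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:overall}]
We may assume $\EE\,\mathcal B(\wh V)<\infty$. By \eqref{eq:trace},
\[
  \cE_{\rm proj}(\wh V)\le\tfrac12\sum_{i>r}\lambda_i(C)+\Delta_{\rm subopt}.
\]
Given $\wh V$, the Stage-2 points are independent draws from the law of $\wh V^\top Z$. Theorem~\ref{thm:stage2} therefore gives $\EE[\cE_{\rm dens}\mid\wh V]\le\mathcal B(\wh V)+O(N^{-1})$, uniformly in $\wh V$. With \eqref{eq:marg}, this shows that all terms on the right of \eqref{eq:decomp} other than $\log\wh Z_{\rm comp}$ are integrable. The left side is nonnegative, so $\EE\log\wh Z_{\rm comp}$ exists in $(-\infty,\infty]$. Take expectations in \eqref{eq:decomp} and insert the three bounds.
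\end{proof}

% =====================================================================
\section{The log-Sobolev inequality for the fitted density}
\label{app:lsi}

Let $g\in C_c^\infty(\RR^r)$ and $\eta>0$. Apply Lemma~\ref{lem:identity} on $\RR^r$, with no retained coordinates, to the density proportional to $(g^2+\eta)\gamma_r$. Its score is $2g\nabla g/(g^2+\eta)$, so $\Ent_{\gamma_r}(g^2+\eta)\le2\int\|\nabla g\|^2\,d\gamma_r$. Letting $\eta\to0$ gives Gross's inequality
\begin{equation}
  \Ent_{\gamma_r}(g^2)\le2\int\|\nabla g\|^2\,d\gamma_r.
  \label{eq:gross}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lsi}]
Put $Q(u):=\frac12\|u\|^2-\wh\cL(u)$. Its homogeneous part of degree $k$ satisfies $Q_k(u)\ge\varepsilon\|u\|^k$. All constants below depend only on $\Lambda_r$, $\varepsilon$ and a bound for $\|\wh\theta\|$. We write $f\asymp f'$ when $f/f'$ lies between two positive constants.

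\emph{The dilation.} We seek a map $\Gamma(u)=\sigma(u)u$ with $\gamma_r(\Gamma)\det D\Gamma\asymp e^{-Q}$. Far from the origin we will take $\sigma^2$ equal to
\[
  w(u):=\frac{2Q(u)+r(k-2)\log\|u\|}{\|u\|^2},
\]
where the logarithm is included to cancel the Jacobian. The leading part $w_0:=2Q_k/\|u\|^2$ is positive and homogeneous of degree $k-2$, so $u\cdot\nabla w_0=(k-2)w_0$. At infinity, $w-w_0=O(\|u\|^{k-3})$ and $\nabla(w-w_0)=O(\|u\|^{k-4})$. Hence there is $\rho\ge1$ such that, for $\|u\|\ge\rho$,
\[
  w\ge1,\qquad w\asymp\|u\|^{k-2},\qquad u\cdot\nabla w\ge0,\qquad\|u\|\,\|\nabla w\|=O(w).
\]
Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\[
  \sigma(u):=\bigl(1+\chi(\|u\|-\rho)(w(u)-1)\bigr)^{1/2},\qquad\zeta:=\nabla\log\sigma,
\]
with $\sigma=1$ on the ball of radius $\rho$. Then $\sigma$ is smooth, $\sigma\ge1$, $u\cdot\zeta\ge0$, and $\|u\|\,\|\zeta\|\le B$ for a constant $B$. From $D\Gamma=\sigma(I+u\zeta^\top)$ we get
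\[
  \det D\Gamma=\sigma^r(1+u\cdot\zeta),\qquad
  (D\Gamma)^{-1}=\frac1\sigma\Bigl(I-\frac{u\zeta^\top}{1+u\cdot\zeta}\Bigr).
\]
The map $\Gamma$ sends each ray from the origin bijectively onto itself. It is therefore a diffeomorphism of $\RR^r$, and $\|(D\Gamma)^{-1}\|_{\rm op}\le1+B$. Let $\nu:=\gamma_r(\Gamma)\det D\Gamma$, a probability density. Applying \eqref{eq:gross} to $g\circ\Gamma^{-1}$ gives
\[
  \Ent_\nu(g^2)\le2(1+B)^2\int\|\nabla g\|^2\,d\nu.
\]

\emph{Comparison of the densities.} For $\|u\|\ge\rho+1$,
\[
  \nu(u)=(2\pi)^{-r/2}\,e^{-Q(u)}\Bigl(\frac{w(u)}{\|u\|^{k-2}}\Bigr)^{r/2}(1+u\cdot\zeta)\asymp e^{-Q(u)}.
\]
On the remaining ball, $\nu\asymp1\asymp e^{-Q}$. Thus $e^{-Q}$ is integrable, and its normalization $\mu:=\wh\pi_U$ satisfies $c_1\nu\le\mu\le c_2\nu$ for positive constants $c_1,c_2$.

We finish with the argument of Holley and Stroock \cite{HS}. For $f\ge0$,
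\[
  \Ent_\mu(f)=\inf_{t>0}\int\bigl(f\log(f/t)-f+t\bigr)\,d\mu,
\]
and the integrand is nonnegative. Hence
\[
  \Ent_\mu(g^2)\le c_2\Ent_\nu(g^2)\le\frac{2c_2(1+B)^2}{c_1}\int\|\nabla g\|^2\,d\mu.\qedhere
\]
\end{proof}

\end{document}
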